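# How Early Can a Wrong Prior Break Replica Symmetry? Optimal Bounds and the Critical Moment 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spiked Wigner matrix of finite rank $M$, with a centered prior of unit variance, is analysed with a rank-one Rademacher posterior at the correct signal-to-noise ratio $\mu$. Among priors with fourth moment at most $K$, the earliest onset of replica symmetry breaking is $\mu=1+(3+o(1))\sqrt{M/K}$ as $K/M\to\infty$. In rank one it is $(9\pi/8+o(1))(K-1)^{-2}$ as $K\downarrow1$. A finite moment of order $8/3$ keeps the onset strictly above the recovery threshold $\mu=1$, and no lower moment does.

**Keywords:** spin glasses; mismatched inference; replica symmetry breaking; heavy tails

## 1. Introduction

Bayes-optimal estimation of a low-rank matrix in Gaussian noise is replica symmetric [1]. With a wrong prior this protection is lost. Camilli, Contucci and Mingione [2,3] considered a statistician who fits one binary vector to data containing $M$ hidden vectors. For every true prior with a finite fourth moment, they expressed the limiting pressure through a variational principle of Parisi type. That principle allows replica symmetry breaking, but does not say at which signal-to-noise ratio it begins.

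In this work we determine how early it can begin, for centered priors having the variance that the statistician assumes. We give a lower bound on the onset in terms of the fourth moment $K$, with the optimal constant, in two regimes: $K/M\to\infty$, and $K\downarrow1$ in rank one. Sparse binary priors attain it in both. We then ask how far the moment hypothesis can be lowered. The variational principle survives with two moments, but its solution changes at the exponent $8/3$. Lighter tails leave a replica symmetric window above the recovery threshold. Heavier power-law tails produce full replica symmetry breaking as soon as recovery starts.

The main ingredient is an equation of state near the threshold, uniform in the prior and in the rank. It explains the exponent as follows. At $\mu=1+\varepsilon$, a prior of tail index $a\in(2,3)$ generates an effective field of size $\varepsilon^{1/(a-2)}$. The stability condition of de Almeida and Thouless [4] requires a field of size $\varepsilon^{3/2}$. The two scales meet at $a=8/3$.

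Section 2 collects what we need on the Sherrington–Kirkpatrick (SK) model. Section 3 presents the inference problem and the earlier work on it. The results are stated and proved in Section 4, and Section 5 lists what remains open.

## 2. The SK Model in a Random Field

Fix $\mu>0$ and a random variable $h$ with finite variance. Throughout, $z$ is an independent standard Gaussian. For a probability measure $\chi$ on $[0,1]$, set $\zeta(t)=\chi([0,t/\mu])$ and let $\Phi$ solve

$$\partial_t\Phi=-\tfrac12\big(\Phi''+\zeta(t)\Phi'^2\big),\qquad \Phi(\mu,y)=\log\cosh y,$$

where primes on $\Phi$ denote derivatives in $y$. By the Parisi formula [5,6], in the form stated in [3, Theorem 1], the SK model at inverse temperature $\sqrt\mu$ with i.i.d. fields distributed as $h$ has limiting pressure

$$F(h)=\min_\chi\mathcal P(\chi;h),\qquad \mathcal P(\chi;h)=\log2+\mathbb E\Phi(0,h)-\frac1{2\mu}\int_0^\mu t\,\zeta(t)\,dt .$$

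Let $dX_t=\zeta(t)\Phi'(t,X_t)\,dt+dB_t$ with $X_0=h$, where $B$ is an independent Brownian motion. Define

$$U=\Phi'(0,\cdot),\qquad V_t=\Phi''(t,X_t),\qquad Q(t)=\mathbb E\Phi'(t,X_t)^2,\qquad S(t)=\mathbb EV_t^2 .$$

We use the following facts from [7–11]. They are collected, in this normalization, in [12, Lemmas 2.1, 2.2 and 3.1]. Strict convexity is proved in [8].

**(P1)** The function $\Phi(t,\cdot)$ is smooth and even, $0<\Phi''\le1-\Phi'^2$, and $\Phi'''\le0$ for $y\ge0$. Each $y$-derivative of order at least one is bounded and Lipschitz in $t$. It is also Lipschitz in $\zeta$, from $L^1$ to the supremum norm. Moreover $\Phi''\ge c\operatorname{sech}^2y$ with $c>0$. The constants are uniform in $\chi$ and in bounded $\mu$.

**(P2)** With the derivatives of $\Phi$ evaluated at $(t,X_t)$,

$$Q'=S,\qquad \tfrac{d}{dt}\mathbb EV_t=-\zeta S,\qquad S'=\mathbb E\big(\Phi'''^2-2\zeta\Phi''^3\big),$$

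the last two almost everywhere. On an interval where $\zeta$ is constant,

$$S''=\mathbb E\big(\Phi''''^2-12\zeta\,\Phi''\Phi'''^2+6\zeta^2\Phi''^4\big).\tag{1}$$

**(P3)** The functional $\mathcal P(\cdot;h)$ is weakly continuous and strictly convex. A measure $\chi$ is its minimizer, the *Parisi measure*, if and only if every point of $\mu\operatorname{supp}\chi$ minimizes $t\mapsto\int_t^\mu(Q(r)-r/\mu)\,dr$. In particular, the Parisi measure satisfies

$$Q(t)=t/\mu,\qquad \mu S(t)\le1\qquad\text{for }t\in\mu\operatorname{supp}\chi.\tag{2}$$

The references treat a constant field. The identities in (P2), strict convexity, and the formula for the directional derivative of $\mathcal P$ behind (P3) are all preserved by averaging over $h$.

We record three consequences. First, $U$ is concave on $[0,\infty)$, and $U'\le1-U^2$ gives $|U(y)|\le\tanh|y|$. Second, $Q'=S\le\mathbb EV_t\le1-Q$ gives

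$$Q(t)\le\mathbb Eh^2+1-e^{-t}.\tag{3}$$

Third, if the Parisi measure has $\mu S<1$ on $[0,\mu]$, then $Q(t)-t/\mu$ has at most one zero, so the measure is a Dirac mass.

The de Almeida–Thouless condition characterizes replica symmetry for centered Gaussian fields [13] and for constant fields [14]. For arbitrary fields we need only the following sufficient condition, whose proof adapts an argument of Jagannath and Tobasco [10].

**Lemma 1.** *Let $q\in[0,1]$ and $Y=h+\sqrt{\mu q}\,z$. If $q=\mathbb E\tanh^2Y$, $\mu\mathbb E\operatorname{sech}^4Y\le1$ and $\mu\mathbb E\operatorname{sech}^2Y\le3/2$, then the Parisi measure is $\delta_q$.*

**Proof.** Take $\chi=\delta_q$. On $[0,\mu q]$ we have $S'\ge0$, so $\mu S\le\mu S(\mu q)\le1$. On $[\mu q,\mu]$ we have $V_t=\operatorname{sech}^2X_t$ and $\mathbb EV_t\le3/(2\mu)$. By Cauchy–Schwarz,

$$S'=4\mathbb EV_t^2-6\mathbb EV_t^3\le4S-\frac{6S^2}{\mathbb EV_t}\le4S(1-\mu S).$$

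Hence $\mu S\le1$ there too. Thus $Q(t)-t/\mu$ is nonincreasing and vanishes at $\mu q$, and (P3) applies. $\square$

## 3. Mismatched Inference and Replica Symmetry

### 3.1. The Variational Principle

Let $\mathcal C$ be the class of centered laws on $\mathbb R$ with unit variance. Given $P\in\mathcal C$, the observations are

$$Y_{ij}=\sqrt{\frac{\mu}{2N}}\sum_{k\le M}\xi_i^{(k)}\xi_j^{(k)}+z_{ij},\qquad i,j\le N,$$

with independent $\xi_i^{(k)}\sim P$ and $z_{ij}\sim\mathcal N(0,1)$. A statistician who assumes a single Rademacher spike uses a posterior whose quenched pressure is

$$\bar p_N=\frac1N\mathbb E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\sqrt{\frac\mu{2N}}\sum_{i,j}Y_{ij}\sigma_i\sigma_j\Big).$$

Below, $\xi,\xi_1,\dots,\xi_M$ are i.i.d. with law $P$, and $\boldsymbol\xi=(\xi_k)_{k\le M}$.

**Theorem 1** (Variational principle, [3, Theorem 2] with $\nu=\mu$, $\lambda=0$)**.** *For any prior with $\mathbb E\xi^4<\infty$,*

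$$\lim_{N\to\infty}\bar p_N=\max_{x\in\mathbb R^M}\varphi(x),\qquad\varphi(x)=F(\mu\,x\cdot\boldsymbol\xi)-\frac{\mu|x|^2}2.\tag{4}$$

Formula (4) extends to all of $\mathcal C$ by truncation. Replace $\xi$ by $\xi^L=\xi\mathbf 1_{|\xi|\le L}$. By Cauchy–Schwarz, $\bar p_N$ changes by at most $\mu M\|\xi-\xi^L\|_2$, uniformly in $N$. Also $|F(h)-F(\tilde h)|\le\mathbb E|h-\tilde h|$. The truncated potentials therefore have their maximizers in a fixed ball, on which they converge uniformly to $\varphi$.

A maximizer $x$ describes the Mattis magnetizations, and the Parisi measure of the field $\mu\,x\cdot\boldsymbol\xi$ describes the overlap [3, Corollary 1].

**Definition 1.** *The model is* replica symmetric (RS) *at $\mu$ if the Parisi measure of every maximizer of $\varphi$ is a Dirac mass. It has* full replica symmetry breaking (FRSB) *if each of these measures has a nondegenerate interval as its support. The* onset *is*

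$$\mu_c(P,M)=\inf\{\mu>0:\text{the model is not RS at }\mu\}.$$

### 3.2. Maximizers and the Recovery Threshold

For a maximizer $x$ we write

$$b=\mu x,\qquad s=|b|,\qquad h=b\cdot\boldsymbol\xi,$$

so that $\mathbb Eh=0$ and $\mathbb Eh^2=s^2$. The objects of Section 2 refer from now on to the Parisi measure $\chi$ of this field.

**Lemma 2.** *Let $P\in\mathcal C$. At every maximizer, $\mathbb E[\xi_kU(h)]=b_k/\mu$ for all $k$, and hence*

$$\mathbb E[hU(h)]=s^2/\mu.\tag{5}$$

*If some $b_k$ vanishes, then $\mathbb EU'(h)\le1/\mu$. For $\mu\le1$ we have $s=0$ and $\chi=\delta_0$, while for $\mu>1$ we have $s>0$.*

**Proof.** We use the continuity of Parisi measures, as Pei [15] does for the zero-field susceptibility. Let $\chi_r$ be the Parisi measure of $h+r\xi_k$, with associated function $U_r$. By compactness and uniqueness, $\chi_r\to\chi$ as $r\to0$. Maximality of $x$ gives

$$\frac{2b_kr+r^2}{2\mu}\ge F(h+r\xi_k)-F(h)\ge\mathcal P(\chi_r;h+r\xi_k)-\mathcal P(\chi_r;h).$$

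The right side equals

$$r\,\mathbb E[\xi_kU_r(h)]+r^2\int_0^1(1-\theta)\,\mathbb E[\xi_k^2U_r'(h+\theta r\xi_k)]\,d\theta .$$

Dividing by $r$ and letting $r\to0$ from both sides proves the first claim. If $b_k=0$, then $\xi_k$ is independent of $h$ and the linear term vanishes. Dividing by $r^2$ then proves the second.

If $s>0$, then (5) gives $s^2/\mu\le\mathbb E[h\tanh h]<s^2$, so $\mu>1$. For $\mu\le1$ we therefore have $s=0$, and (2) and (3) give $\chi=\delta_0$.

Finally, suppose $\mu>1$ and $s=0$. Then $\mathbb EV_t\le U'(0)\le1/\mu<1$. Since $0<V_t\le1$, this yields $S(t)<\mathbb EV_t\le1/\mu$. As $Q(0)=0$, it follows from (2) that $\chi=\delta_0$. But then $U=\tanh$ and $U'(0)=1$, a contradiction. $\square$

Thus recovery starts at $\mu=1$ for every $P\in\mathcal C$, and $\mu_c\ge1$.

### 3.3. Earlier Work on the Onset

The closest result is the phase diagram for a Gaussian prior in rank one [2]. Parisi-type formulas for more general mismatches are proved in [16,17], and the instability caused by mismatch is studied with physics methods in [18]. For a binary signal the model reduces to the SK model with a ferromagnetic bias, whose ferromagnetic boundary is determined in [15].

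Interval support of the Parisi measure is known in zero field near criticality [19] and in every constant field [12]. Our use of (1) to exclude gaps comes from those works. That power-law disorder can alter mean-field exponents is familiar from spin models on scale-free networks [20,21]. We know of no earlier sharp bound on $\mu_c$ over a class of priors, nor of an earlier appearance of the exponent $8/3$ in this problem.

## 4. The Onset

The earliest onset compatible with a moment bound is

$$\mu_*(a,K,M)=\inf\{\mu_c(P,M):P\in\mathcal C,\ \mathbb E|\xi|^a\le K\}.$$

The constants below are expressed through

$$G(y)=y(y-\tanh y),\qquad\gamma_a=\sup_{y>0}\frac{G(y)}{y^a},\qquad I_a=\int_0^\infty\frac{G'(y)}{y^a}\,dy .$$

The function $G$ is comparable to $\min(y^2,y^4)$, we have $\gamma_4=1/3$, and $I_a$ is finite for $2<a<4$. The *sparse prior* $P_K$ gives mass $1/(2K)$ to each of $\pm\sqrt K$ and the rest to $0$. It lies in $\mathcal C$ and has fourth moment $K$.

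**Theorem 2** (Optimal lower bounds)**.**

*(i) Fix $a\in(8/3,4]$. As $K/M^{a/2-1}\to\infty$,*

$$\mu_*(a,K,M)=1+(1+o(1))\,\varepsilon_*,\qquad\varepsilon_*=\Big(\frac{(6M)^{a/2-1}}{2\gamma_aK}\Big)^{\frac2{3a-8}}.$$

*In particular, $\mu_*(4,K,M)=1+(3+o(1))\sqrt{M/K}$.*

*(ii) As $K\downarrow1$,*

$$\mu_*(4,K,1)=\Big(\frac{9\pi}8+o(1)\Big)\frac1{(K-1)^2}.$$

*For $a=4$, the onset of the sparse prior $P_K$ has the same asymptotics in both regimes.*

**Theorem 3** (The critical moment)**.** *Fix $P\in\mathcal C$ and $M\ge1$. Put $\ell(r)=r^{8/3}\,\mathbb P(|\xi|>r)$ and $c_M=(3M/4)^{1/3}/I_{8/3}$.*

*(i) If $\limsup_{r\to\infty}\ell(r)<c_M$, and in particular if $\mathbb E|\xi|^{8/3}<\infty$, then $\mu_c(P,M)>1$.*

*(ii) If $\liminf_{r\to\infty}\ell(r)>c_M$, then the model has FRSB for all $\mu>1$ sufficiently close to $1$.*

Part (ii) covers every power-law tail of index in $(2,8/3)$, however small its weight. Mixing such a tail into the Rademacher law and rescaling shows that $\mu_*(a,K,M)=1$ for all $2<a<8/3$ and $K>1$.

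Theorems 2(i) and 3 follow from a single criterion. Define

$$d(v)=\frac{\mathbb EG(v\xi)}{v^2}=\int_0^1\mathbb E\big[\xi^2\tanh^2(\theta v\xi)\big]\,d\theta,\qquad d(0)=0.$$

The second expression shows that

$$d(v)\le d(cv)\le c^2d(v)\qquad(v\ge0,\ c\ge1).\tag{6}$$

For $\varepsilon>0$ put

$$v_\varepsilon=\sqrt{\frac{\varepsilon^3}{6M}},\qquad\Lambda(\varepsilon)=\frac{2d(v_\varepsilon)}\varepsilon=\Big(\frac4{3M}\Big)^{1/3}\frac{\mathbb EG(v_\varepsilon\xi)}{v_\varepsilon^{8/3}}.\tag{7}$$

**Theorem 4** (Uniform criterion)**.** *For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. For all $P\in\mathcal C$, $M\ge1$ and $0<\varepsilon<\varepsilon_0$, the model at $\mu=1+\varepsilon$ is RS if $\Lambda(\varepsilon)\le1-\eta$, and has FRSB if $\Lambda(\varepsilon)\ge1+\eta$.*

The criterion rests on the following equation of state. The prior and the rank may vary along the sequence, whose index we suppress.

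**Proposition 1** (Equation of state)**.** *Take any sequence of priors in $\mathcal C$, ranks $M$, parameters $\mu=1+\varepsilon$ with $\varepsilon\downarrow0$, and maximizers $x$. Eventually $\mu\operatorname{supp}\chi$ is an interval $[\tau,\tau_+]$, possibly a point, with $\tau>0$. Moreover $s=O(\varepsilon)$, and $\Delta=d(s/\sqrt M)$ satisfies*

$$s^2=(\varepsilon-\Delta)(\varepsilon-2\Delta)+o(\varepsilon^2),\qquad\Delta\le\frac\varepsilon2+o(\varepsilon).\tag{8}$$

*(a) Along terms with $\tau=\tau_+$, we have $s^2\ge(1-o(1))\,\varepsilon^3/6$.*

*(b) Along terms with $\tau<\tau_+$, we have $\Delta=\varepsilon/2+o(\varepsilon)$ and $s^2=(\tfrac43+o(1))\tau^3\le(1+o(1))\,\varepsilon^3/6$.*

**Proof.** Let $\tau$ and $\tau_+$ be the smallest and largest points of $\mu\operatorname{supp}\chi$. By Lemma 2, $s>0$, so $\tau=\mu Q(\tau)\ge\mu Q(0)>0$.

*Step 1: a priori bounds.* By (5) and $|U(y)|\le\tanh|y|$,

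$$\mathbb EG(h)\le s^2-s^2/\mu\le\varepsilon s^2.\tag{9}$$

This inequality replaces any higher moment assumption. There is an absolute constant $C$ such that $y^2\le\theta+CG(y)/\theta$ for all $\theta\in(0,1]$. Choosing $\theta=2C\varepsilon$ gives $s^2\le4C\varepsilon$.

By (2) and (3), $\tau_+/\mu\le s^2+1-e^{-\tau_+}$, which forces $\tau_+\to0$. Since $\Phi'(\tau_+,\cdot)=\tanh$, (P1) gives, for every $j\ge0$,

$$\sup_{t\le\tau_+}\big\|\partial_y^j\big(\Phi'(t,\cdot)-\tanh\big)\big\|_\infty\to0.\tag{10}$$

*Step 2: the support has no gap.* Suppose $t_1<t_2$ belong to $\mu\operatorname{supp}\chi$ and no point between them does. Then $\zeta$ is constant on $(t_1,t_2)$. Since $|X_t|\le|h|+t+|B_t|$, we have $\sup_{t\le\tau_+}\mathbb EX_t^2\to0$. As $\tanh''(0)=0$ and $\tanh'''(0)=-2$, equations (1) and (10) give $S''\ge4-o(1)$ on $(t_1,t_2)$.

So $S$ is eventually strictly convex there, and (2) implies $\mu S<1$ on $(t_1,t_2)$. This contradicts $Q(t_2)-Q(t_1)=(t_2-t_1)/\mu$. The support is therefore an interval. Differentiating (2) on it, we obtain

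$$\mu S(\tau)\le1,\qquad\text{with equality if }\tau<\tau_+.\tag{11}$$

*Step 3: expansion at $\tau$.* Let $u=\Phi'(\tau,\cdot)$. Since $\zeta=0$ before $\tau$, the variable $X_\tau$ is distributed as $h+\sqrt\tau z$, and $U(y)=\mathbb Eu(y+\sqrt\tau z)$. Set

$$A=U'(0)=\mathbb Eu'(\sqrt\tau z),\qquad D=A-1/\mu.$$

Concavity gives $yU(y)\le Ay^2$, so $D\ge0$ by (5).

An even function $f$ with bounded second and fourth derivatives satisfies $|f(y)-f(0)-f''(0)y^2/2|\le CG(y)$, with $C$ depending only on those bounds. Apply this to $f(y)=\mathbb Eu(y+\sqrt\tau z)^2$, for which $f''(0)\to2$, and to $f(y)=\mathbb Eu'(y+\sqrt\tau z)^2$. By (9),

$$Q(\tau)=\mathbb Eu(\sqrt\tau z)^2+(1+o(1))s^2,\qquad S(\tau)=\mathbb Eu'(\sqrt\tau z)^2+O(s^2).$$

Since $u$ is odd, Taylor's formula gives, with remainders in $L^2$,

$$u(\sqrt\tau z)-A\sqrt\tau z=\tfrac16u'''(0)\,\tau^{3/2}(z^3-3z)+O(\tau^{5/2}),$$

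$$u'(\sqrt\tau z)-A=\tfrac12u'''(0)\,\tau\,(z^2-1)+O(\tau^2).$$

The first left side is orthogonal to $z$ by Gaussian integration by parts, and the second is centered. Using $u'''(0)\to-2$, we find

$$\frac\tau\mu=Q(\tau)=A^2\tau+\big(\tfrac23+o(1)\big)\tau^3+(1+o(1))s^2\tag{12}$$

and $S(\tau)=A^2+(2+o(1))\tau^2+O(s^2)$. Subtracting $\tau S(\tau)$ from (12) and using (11) yields

$$s^2\ge\big(\tfrac43+o(1)\big)\tau^3,\qquad\text{with equality if }\tau<\tau_+.\tag{13}$$

*Step 4: two relations between $\tau$, $D$ and $s$.* Since $U'$ is even with bounded second derivative,

$$\mathbb Eu'(X_\tau)=\mathbb EU'(h)=A+O(s^2).\tag{14}$$

On the other hand $\mathbb Eu'(X_\tau)\le1-Q(\tau)=1-\tau/\mu$. Equality holds if $\tau=\tau_+$, because then $u=\tanh$. Thus $\mu D+\tau\le\varepsilon+O(s^2)$, and Step 1 gives $D,\tau=O(\varepsilon)$.

Now $1/\mu-A^2=\varepsilon-2D+O(\varepsilon^2)$, so (12) becomes

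$$\frac{s^2}\tau=\varepsilon-2D+o(\varepsilon).\tag{15}$$

In particular $s^2=O(\varepsilon^2)$ and $D\le\varepsilon/2+o(\varepsilon)$. The previous relation improves to

$$D+\tau\le\varepsilon+O(\varepsilon^2),\qquad\text{with equality if }\tau=\tau_+.\tag{16}$$

*Step 5: identification of $D$.* Let $g(y)=Ay-U(y)$. The function $g'-\tanh^2$ is even and vanishes at $0$. By (10), it tends to $0$ uniformly together with its second derivative. It is therefore $o(1)\min(1,y^2)$, so that

$$g'(y)=(1+o(1))\tanh^2y\qquad\text{uniformly in }y\in\mathbb R.$$

Suppose $b_k\ne0$, and write $h=b_k\xi_k+\tilde h$. Here $\tilde h$ is centered, independent of $\xi_k$, and has variance at most $s^2$. Lemma 2 gives $\mathbb E[\xi_kg(h)]=Db_k$, while $\mathbb E[\xi_kg(\tilde h)]=0$. Hence

$$D=\int_0^1\mathbb E\big[\xi_k^2\,g'(\theta b_k\xi_k+\tilde h)\big]\,d\theta .$$

Since $|\mathbb Eg'(y+\tilde h)-g'(y)|\le\|g'''\|_\infty s^2/2$ for all $y$, we obtain

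$$D=(1+o(1))\,d(|b_k|)+O(s^2).$$

If $b_k=0$, Lemma 2 and (14) give $0\le D\le O(s^2)$, so the same formula holds. Thus $d(|b_k|)=D+o(\varepsilon)$ uniformly in $k$. The number $s/\sqrt M$ lies between the smallest and the largest $|b_k|$, and $d$ is nondecreasing. Therefore $\Delta=D+o(\varepsilon)$.

*Step 6: conclusion.* If $\tau=\tau_+$, then (16) gives $\tau=\varepsilon-D+O(\varepsilon^2)\ge\varepsilon/2-o(\varepsilon)$. Now (13) proves (a), and (15) proves (8).

If $\tau<\tau_+$, then (13) gives $s^2/\tau=O(\varepsilon^2)$. Hence $D=\varepsilon/2+o(\varepsilon)$ by (15), and $\tau\le\varepsilon/2+o(\varepsilon)$ by (16). This proves (b), and both sides of the equation in (8) are $o(\varepsilon^2)$. $\square$

**Proof of Theorem 4.** In case (a), $v_\varepsilon\le(1+o(1))s/\sqrt M$. By (6) and (8),

$$d(v_\varepsilon)\le(1+o(1))\Delta\le\varepsilon/2+o(\varepsilon),$$

so $\limsup\Lambda\le1$. In case (b), $s/\sqrt M\le(1+o(1))v_\varepsilon$, so

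$$\varepsilon/2+o(\varepsilon)=\Delta\le(1+o(1))\,d(v_\varepsilon)$$

and $\liminf\Lambda\ge1$. If no $\varepsilon_0$ existed, a sequence of counterexamples would have a subsequence contradicting one of these two conclusions. $\square$

**Proof of Theorem 3.** Writing $\mathbb EG(v\xi)=\int_0^\infty G'(y)\,\mathbb P(|\xi|>y/v)\,dy$ in (7), we get

$$\Lambda(\varepsilon)=\frac1{c_M}\int_0^\infty\ell(y/v_\varepsilon)\,\frac{G'(y)\,y^{-8/3}}{I_{8/3}}\,dy .$$

The last factor is a probability density. In case (i), $\ell$ is bounded, and the reverse Fatou lemma gives $\limsup_{\varepsilon\to0}\Lambda<1$. In case (ii), Fatou's lemma gives $\liminf_{\varepsilon\to0}\Lambda>1$. Theorem 4 and Lemma 2 complete the proof. $\square$

**Proof of Theorem 2(i).** Put $\kappa=(3a-8)/2>0$, and note that $\varepsilon_*\to0$. If $\mathbb E|\xi|^a\le K$, then

$$\Lambda(\varepsilon)\le\frac2\varepsilon\,\gamma_aK\,v_\varepsilon^{a-2}=(\varepsilon/\varepsilon_*)^\kappa.\tag{17}$$

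Fix $\theta\in(0,1)$. By Theorem 4 and Lemma 2, eventually all these priors are RS for every $\mu\le1+\theta\varepsilon_*$. This is the lower bound.

Now fix $\theta>1$ and take $\varepsilon=\theta\varepsilon_*$. Choose $y>0$ with $\theta^\kappa G(y)/y^a>\gamma_a$. Put total mass $w=(K-1)r^{-a}$ symmetrically at $\pm r$, where $r=y/v_\varepsilon\to\infty$. The equality in (17) shows that $wr^2=O(\varepsilon)$. We can therefore place the remaining mass symmetrically at two points of $[-1,1]$ so that the variance is one. This prior has $\mathbb E|\xi|^a\le K$ and

$$\Lambda(\varepsilon)\ge\frac{K-1}K\cdot\frac{\theta^\kappa G(y)}{\gamma_ay^a}.$$

The right side converges to a number greater than one. By Theorem 4 the model eventually has FRSB at $1+\theta\varepsilon_*$.

For $a=4$ and the sparse prior, $Kv_\varepsilon^2=\frac32\theta^2\varepsilon\to0$. Hence $d(v_\varepsilon)\sim Kv_\varepsilon^2/3$ and $\Lambda(\varepsilon)\to\theta^2$, which gives the same conclusion. $\square$

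**Proof of Theorem 2(ii).** Let $M=1$ and $\delta=K-1$, so that $\mathbb E(\xi^2-1)^2\le\delta$. Fix $\theta\in(0,1)$. Consider a sequence of such priors with $\delta\to0$, parameters $1<\mu\le\theta\frac{9\pi}8\delta^{-2}$, and maximizers $x$. For the lower bound it suffices to show that $\chi$ is eventually a Dirac mass. Passing to subsequences, we may assume $\mu\to\mu_\infty\in[1,\infty]$.

*Case $\mu_\infty=1$.* By (17), $\Lambda(\varepsilon)\le K\varepsilon^2/9\to0$, and Theorem 4 applies.

*Case $1<\mu_\infty<\infty$.* Concavity gives $yU(y)\ge y^2U'(y)$. Since $s>0$, equation (5) yields $\mathbb E[\xi^2U'(h)]\le1/\mu$. Therefore, for all $t$,

$$\mathbb EV_t\le\mathbb EU'(h)\le1/\mu+\sqrt\delta .$$

Let $\alpha=(1-1/\mu_\infty)/4$. Eventually $\mathbb E(1-V_t)\ge3\alpha$, so $\mathbb P(1-V_t\ge\alpha)\ge2\alpha$.

Lemma 2 gives $s\le\mu$, so $\mathbb E|X_t|$ is uniformly bounded. By Markov's inequality and the lower bound on $\Phi''$ in (P1), there is $c>0$ with $\mathbb P(V_t\ge c)\ge1-\alpha$, uniformly in $t$ and along the sequence. It follows that, eventually and for all $t$,

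$$S(t)=\mathbb EV_t-\mathbb E[V_t(1-V_t)]\le1/\mu+\sqrt\delta-c\alpha^2<1/\mu .$$

Thus $\chi$ is a Dirac mass.

*Case $\mu_\infty=\infty$.* We have

$$\mathbb E|h|\le F(h)\le\mathbb E|h|+\log2+\sqrt\mu .$$

For the first inequality, keep only the configuration aligned with the fields in the SK partition function. For the second, evaluate $\mathcal P$ at $\delta_1$. So $\varphi(x)/\mu=|x|\,\mathbb E|\xi|-x^2/2+O(\mu^{-1/2})$ uniformly in $x$. As $\mathbb E|\xi|\to1$, the maximizers satisfy $|x|\to1$.

Let $q\in[0,1]$ be any solution of $q=\mathbb E\tanh^2Y$, where $Y=h+\sqrt{\mu q}\,z$. One exists by continuity. Fix $\eta\in(0,1)$. On $\{|\xi|>\eta\}$ we eventually have $|h|\ge\eta\mu/2$, so

$$\mathbb E\big[\operatorname{sech}^2Y;\,|\xi|>\eta\big]\le\mathbb P\big(|z|>\eta\sqrt\mu/4\big)+4e^{-\eta\mu/2}=o(1/\mu).$$

Also $\mathbb P(|\xi|\le\eta)\le\delta/(1-\eta^2)^2$. Together these bounds give $q\to1$.

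Conditionally on $\xi$, the density of $Y$ is at most $(2\pi\mu q)^{-1/2}$. We have $\int\operatorname{sech}^4=4/3$, $\int\operatorname{sech}^2=2$ and $\delta\sqrt\mu\le\frac34\sqrt{2\pi\theta}$. Therefore

$$\mu\mathbb E\operatorname{sech}^4Y\le\frac{\sqrt\theta}{(1-\eta^2)^2}+o(1),\qquad\mu\mathbb E\operatorname{sech}^2Y\le\frac32\,\frac{\sqrt\theta}{(1-\eta^2)^2}+o(1).$$

For small $\eta$, Lemma 1 applies. This proves the lower bound.

For the upper bound, take the sparse prior and $\mu=\theta\frac{9\pi}8\delta^{-2}$ with $\theta>1$. Suppose a maximizer has Parisi measure $\delta_q$ along a sequence with $\delta\to0$. By (2), $q=\mathbb E\tanh^2Y$ and $\mu\mathbb E\operatorname{sech}^4Y\le1$. As above, $q\to1$. But the atom at $\xi=0$ alone contributes

$$\mu\,\frac\delta{1+\delta}\,\mathbb E\operatorname{sech}^4(\sqrt{\mu q}\,z)\longrightarrow\sqrt\theta>1,$$

a contradiction. $\square$

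The criterion also shows that the phase diagram need not consist of finitely many intervals, even near the threshold.

**Corollary 1.** *There is a symmetric $P\in\mathcal C$, with all moments of order less than $8/3$ finite, such that for every $M$ each interval $(1,1+\varepsilon)$ contains both RS points and FRSB points.*

**Proof.** For $j\ge2$, put total mass $j\,r_j^{-8/3}$ symmetrically at $\pm r_j$, where $r_j=2^{2^j}$. These atoms contribute less than one to the variance. Complete the law to an element of $\mathcal C$ with two symmetric atoms in $[-1,1]$. Then

$$\frac{\mathbb EG(v\xi)}{v^{8/3}}=\sum_{j\ge2}j\,\frac{G(vr_j)}{(vr_j)^{8/3}}+O(v^{4/3}),\qquad\frac{G(y)}{y^{8/3}}\le\min(y^{4/3},y^{-2/3}).$$

At $v=1/r_n$ the sum is at least $nG(1)$. At $v=r_n^{-3/2}$ it is at most $n^2r_n^{-2/3}+\sum_{j>n}j\,r_j^{-1/6}$, which tends to zero. By (7), $\Lambda$ has upper limit $\infty$ and lower limit $0$ as $\varepsilon\downarrow0$. Theorem 4 concludes. $\square$

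Finally, the equation of state gives the critical behaviour of the order parameters.

**Corollary 2.** *Fix $P\in\mathcal C$ and $M$. Let $x$ be any maximizer at $\mu=1+\varepsilon$, and let $\varepsilon\downarrow0$.*

- *If $\mathbb E|\xi|^3<\infty$, then $|x|\sim\varepsilon$.*
- *If $\mathbb P(|\xi|>r)\sim c\,r^{-a}$ with $c>0$ and $2<a<3$, then $|x|\sim\sqrt M\,\big(\varepsilon/(2cI_a)\big)^{1/(a-2)}$.*
- *If, in the second case, $a<8/3$, then $\operatorname{supp}\chi=[q_-,q_+]$ with $q_-\sim(3|x|^2/4)^{1/3}$ and $q_+\sim\varepsilon/2$.*

**Proof.** In the first case $d(v)=o(v)$ by dominated convergence. So $\Delta=o(\varepsilon)$, and (8) gives $s\sim\varepsilon$.

In the second case, the integral formula used for Theorem 3 gives $d(v)\sim cI_av^{a-2}$. Since $\Delta=O(\varepsilon)$, we get $s=o(\varepsilon)$. Then (8) forces $\Delta\sim\varepsilon/2$, which determines $s$.

In the third case, Theorem 3 gives FRSB, and Proposition 1(b) gives $q_-$. At the upper endpoint,

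$$1/\mu=S(\tau_+)=1-2q_++\mathbb E\tanh^4X_{\tau_+}.$$

The last term is $O(\mathbb EG(h)+\tau_+^2)=O(\varepsilon^3+q_+^2)$ by (9). As $q_+\to0$, it follows that $q_+\sim\varepsilon/2$. $\square$

## 5. Conclusions and Perspectives

For centered priors of unit variance, the fourth moment assumed in [3] is not needed for the variational formula, but it controls how early the solution can become glassy. In the two regimes of Theorem 2, the sparse binary prior is asymptotically the worst case. The assumption can be lowered to a moment of order $8/3$, and no further, if a replica symmetric recovery phase is to be guaranteed.

Our statements concern the Parisi measures selected by (4), and we have not studied the law of the overlap at finite $N$. Theorem 4 does not decide the borderline case $\Lambda\to1$, and Theorem 2(ii) is proved only in rank one. It also remains open whether the sparse prior minimizes the onset at every fixed value of $K$.
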